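# Tight Lower Bounds for Nested Variance Reduction at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the gradient complexity of nonconvex finite-sum optimization depends on the depth of variance reduction. The SNVRG algorithm of Zhou, Xu and Gu uses $K+1$ nested reference points and is nearly optimal when $K=\log\log n$. We determine the price of using fewer. Let $B=n\wedge\sigma^2/\epsilon^2$, where $\sigma^2$ bounds the variance of the stochastic gradients. For every $K\le\log\log B-O(1)$, finding an $\epsilon$-approximate stationary point at depth $K$ takes

$$\Theta\Big(B+\frac{L\Delta}{\epsilon^2}\,B^{2^K/(2^{K+1}-1)}\Big)$$

stochastic gradient evaluations, with constants independent of $K$. Hence $\log\log B\pm O(1)$ levels are necessary and sufficient for the optimal rate. The lower bound covers every linear gradient estimator that is exact on identical components and whose negative coefficients have total magnitude at most $K$. It allows adaptive steps up to $2/L$, arbitrary averaging, arbitrary batch selection and unlimited memory, and it extends to momentum and longer steps. A single deterministic instance defeats all such methods, even those that know the instance.

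## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1.1}$$

where the components are smooth and possibly nonconvex. The goal is a point with $\|\nabla F(x)\|\le\epsilon$. The cost of an algorithm is its *gradient complexity*, the number of component gradients it evaluates.

Variance reduction lowers this cost by correcting stochastic gradients with information from earlier *reference points*. One correction gives SVRG [13] and SCSG [14], with complexities $O(n^{2/3}\epsilon^{-2})$ [2, 19] and $O(\epsilon^{-10/3})$. Zhou, Xu and Gu [22] nested $K$ corrections. With $K$ doubly logarithmic in the base batch size, their algorithm SNVRG attains $\tilde O(n^{1/2}\epsilon^{-2}\wedge\epsilon^{-3})$. SPIDER [9] attains the same rate with a chain of polynomially many corrections. The rates $n^{1/2}\epsilon^{-2}$ and $\epsilon^{-3}$ are optimal [4, 9, 21].

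These lower bounds apply regardless of how the gradient is estimated, so they say nothing about the role of nesting. They leave open, for example, whether the version with $K=2$ used in the experiments of [22] is already optimal under better tuning or a sharper analysis. We therefore ask:

> *What is the best gradient complexity achievable with $K$ nested corrections, and how many corrections does the optimal rate require?*

We answer both questions up to universal constants. The quantity that governs the answer is the total magnitude of the negative coefficients in the gradient estimator, which we call its *weight*. Each correction in SNVRG subtracts one batch average and contributes one unit of weight. We construct an instance with noise at $K+1$ length scales. Cheaply cancelling the noise at one scale takes almost a full unit of weight, placed at distances specific to that scale. An estimator of weight $K$ is one unit short.

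### 1.1 Our Contributions

- We prove a lower bound for all methods whose estimators have weight at most $K$ and whose iterates are convex combinations of gradient steps (Theorem 4.3). The bound holds on every execution, for any choice of batches, reference points, step sizes up to the cap, and output.
- We show that SNVRG with suitable parameters matches this bound, with constants independent of $K$ (Theorem 4.4). The bounds still match when $F$ is smoother than its components.
- We deduce that the least depth giving the optimal rate is $\log\log B\pm O(1)$ (Corollary 4.6). The depth chosen in [22] can therefore be reduced only by an additive constant if the rate is to be optimal.

**Table 1.** Leading terms of the gradient complexity, with $L,\sigma,\Delta$ treated as constants.

| Depth or weight | Example | $n\lesssim\epsilon^{-2}$ | $n\gtrsim\epsilon^{-2}$ | Lower bound |
|---|---|---|---|---|
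| $1$ | SVRG, SCSG | $n^{2/3}\epsilon^{-2}$ | $\epsilon^{-10/3}$ | Theorem 4.3 |
| $2$ | SNVRG | $n^{4/7}\epsilon^{-2}$ | $\epsilon^{-22/7}$ | Theorem 4.3 |
| $3$ | SNVRG | $n^{8/15}\epsilon^{-2}$ | $\epsilon^{-46/15}$ | Theorem 4.3 |
| $K$ | SNVRG | $n^{2^K/(2^{K+1}-1)}\epsilon^{-2}$ | $\epsilon^{-3-1/(2^{K+1}-1)}$ | Theorem 4.3 |
| unrestricted | SPIDER | $n^{1/2}\epsilon^{-2}$ | $\epsilon^{-3}$ | [4, 9, 21] |

### 1.2 Additional Related Work

**Oracle lower bounds.** Carmon et al. [5] proved the $\Omega(\epsilon^{-2})$ bound for exact gradients. Fang et al. [9] and Zhou and Gu [21] treated finite sums under averaged smoothness. Peng, Tang and Jia [17] recently treated individually smooth components. Arjevani et al. [4] proved the $\Omega(\epsilon^{-3})$ bound for stochastic problems. We know of no published lower bound that gives the complexity as a function of the nesting depth.

**Lower bounds for restricted methods.** Drori and Shamir [8] proved an $\Omega(\epsilon^{-4})$ bound for SGD. This is the closest precedent for our result and corresponds to weight zero. For convex finite sums, Arjevani [3] studied methods that are oblivious or cannot see component indices, and Hannah et al. [12] studied a span restriction.

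**Techniques.** Our instance unlocks coordinates one at a time, as the zero-chains of [5] do. It cuts a descending path into an opposing slope, an idea going back to Vavasis [20]. The multiscale noise and the accounting of negative coefficients are the additional ingredients. The exponent of our upper bound can be derived from Lemma A.1 of [22], with an extra factor $6^K$. We remove that factor using the descent inequality of [15]. Exponents of the same form occur in batched bandits [11, 18].

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $a\wedge b=\min(a,b)$ and $c_-=\max(-c,0)$. Logarithms are to base 2. The vector $\mathbf 1_U\in\mathbb R^n$ is the indicator of $U\subseteq[n]$, and $\mathbb E_i$ is the average over $i\in[n]$. The letters $c,C$ denote positive universal constants. In particular, they never depend on $K$.

## 2 Preliminaries

We first define the problem class.

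**Definition 2.1.** The class $\mathcal F(n,L,\lambda,\sigma,\Delta)$ consists of the problems (1.1), in any dimension and with a starting point $x_0$, such that $F(x_0)-\inf F\le\Delta$ and, for all $x,x'$,

$$\mathbb E_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2,\qquad \mathbb E_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\sigma^2,$$

$$\|\nabla F(x)-\nabla F(x')\|\le\lambda\|x-x'\|.$$

For $\lambda=L$ the last condition is redundant, and this is the class of [22]. Throughout we put

$$B=n\wedge\frac{\sigma^2}{\epsilon^2},\qquad\kappa=\frac L\lambda,\qquad\Lambda_K=\Big(\frac{\sqrt B}{\kappa}\Big)^{1/(2^{K+1}-1)},$$

and we assume $1\le\kappa\le\sqrt B$.

**Definition 2.2.** An *estimator of weight at most $K$ at $x$* is a finite sum $v=\sum_{i,x'}c(i,x')\nabla f_i(x')$ whose coefficients satisfy

$$\sum_ic(i,x')=\mathbb 1(x'=x)\quad\text{for every point }x',\qquad\sum_{i,x'}c(i,x')_-\le K.\tag{2.1}$$

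The first condition makes $v$ equal to $\nabla F(x)$ whenever the components are identical. The two conditions together give $\sum|c(i,x')|\le2K+1$.

**Definition 2.3.** A *$(K,H)$-run* consists of points $x_0,\dots,x_T$ and vectors $v_0,\dots,v_{T-1}$ such that, for each $t<T$:

1. $v_t$ is an estimator of weight at most $K$ at $x_t$, with coefficients $c_t$ supported on the points $x_0,\dots,x_t$;
2. $x_{t+1}\in\operatorname{conv}\{x_0,\ x_0-Hv_0,\ \dots,\ x_t-Hv_t\}$.

A pair $(i,x')$ is *evaluated* if $c_t(i,x')\ne0$ for some $t$. The *cost* of the run is the number of evaluated pairs, and its *output* is $x_T$.

Reusing a gradient is free, and the definition does not restrict how any of the choices are made. By induction, the hull in condition 2 contains $x_{t'}-\eta v_{t'}$ for all $t'\le t$ and $0\le\eta\le H$. Thus $H$ is a cap on the step size, and a $(K,H)$-run is also a $(K,H')$-run for every $H'\ge H$.

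## 3 The Algorithms and the Hard Instance

In this section we describe the methods that Definition 2.3 covers, and then construct the instance.

**SNVRG.** Fix periods $p_1\ge\dots\ge p_{K+1}=1$, each dividing the preceding one. The loop parameters of [22] are $T_l=p_l/p_{l+1}$. The reference points at time $t$ are $x_t^{(l)}=x_{p_{l+1}\lfloor t/p_{l+1}\rfloor}$ for $0\le l\le K$. The update is $x_{t+1}=x_t-\eta v_t$, where

$$v_t=\frac1{B_0}\sum_{i\in S_0}\nabla f_i(x_t^{(0)})+\sum_{l=1}^K\frac1{B_l}\sum_{i\in S_l}\big[\nabla f_i(x_t^{(l)})-\nabla f_i(x_t^{(l-1)})\big].\tag{3.1}$$

Here $S_l$ is a uniformly random subset of $[n]$ of size $B_l$, redrawn every $p_{l+1}$ steps. The output is a uniformly random iterate. Every execution is a $(K,\eta)$-run.

**Other estimators.** The weight remains at most $K$ if the reference points form any adaptively grown forest of depth $K$. The batches may be shuffled, reused or chosen greedily, and several such estimators may be averaged. SARAH [16] and SPIDER have weight at most the length of their inner loop. STORM [6] with constant parameter $a$ has weight at most $(1-a)/a$.

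**Other updates.** Condition 2 allows any adaptive scalar step in $[0,H]$, iterate averaging, restarts and retraction toward earlier points. It also allows momentum. Consider

$$x_{t+1}=x_t+\gamma^2(x_t-x_{t-1})-\eta v_t,\qquad x_{-1}=x_0,\quad 0\le\gamma<1.$$

With $H=\eta/(1-\gamma)^2$ and $\bar x_0=x_0$, this is equivalent to

$$\bar x_{t+1}=\gamma\bar x_t+(1-\gamma)(x_t-Hv_t),\qquad x_{t+1}=\gamma x_t+(1-\gamma)\bar x_{t+1}.$$

Some restriction on the update is necessary, since arbitrary linear combinations of weight-zero estimators can simulate SPIDER. Our class does not include coordinatewise preconditioning. It also excludes SAGA [7], whose estimator is not exact on identical components.

**Scales of the hard instance.** The parameters are integers $K\ge0$ and $J\ge1$, and reals $\kappa\ge1$ and $P\ge128$. Define widths and amplitudes by

$$m_l=16^lP^{2^{K+1}-2^l}\quad(0\le l\le K+1),\qquad A_l=\kappa2^{-l}m_l\quad(0\le l\le K).$$

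Put $r=m_{K+1}=16^{K+1}$ and $R=A_0=\kappa P^{2^{K+1}-1}$. We require $R^2\le n$. Then

$$m_l\ge8m_{l+1},\qquad1\le A_l\le16^{-l}R,\qquad\kappa(2K+3)\le\kappa r\le\sqrt n.\tag{3.2}$$

Fix an even $C^\infty$ function $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, is nonincreasing on $[0,\infty)$, and satisfies $|\phi'|\le3$. Let $\psi=1-\phi$. The bumps at scale $l$ are

$$\varphi_{l,k}(s)=\phi(s/m_l-k/2),\qquad0\le k\le\lceil2J/m_l\rceil.$$

For each $l$ and $s$, at most four of them are nonzero.

**The objective.** A point is $z=(s,q,w,y)$, with the following parts:

- a *position* $s\in\mathbb R$;
- a vector of *keys* $q\in\mathbb R^J$;
- a *tracker* $w$, with one coordinate for each bump at scale $K+1$;
- a vector $y$, with one block $y_{l,k}\in\mathbb R^n$ for each bump at scales $0,\dots,K$.

Let $\beta(s)=(r\varphi_{K+1,k}(s))_k$, so that $\|\beta\|\le2r$ and $\|\beta'\|\le6$. Put $u=(w-\beta(s),y)$ and

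$$a(s,q)=\phi(\max(s,0))+\sum_{j=1}^J\phi(s-j)\psi(q_j),\qquad b(s,q)=\sum_{j=1}^J\phi(s-j)\tanh q_j.$$

Each expression has at most two nonzero terms, so $|a|,|b|\le2$ and $|\partial_sa|,|\partial_sb|\le6$. With $Q(v)=\frac12\|v\|^2\phi(\|v\|/(12r))$, define

$$F(z)=s-2\int_0^sa(s',q)\,ds'+Q(w-\beta(s))+\frac12\|y\|^2-\frac1{100}\,\phi(\|u\|)\,a(s,q)\,b(s,q).\tag{3.3}$$

**The components.** Let $\xi_i=\mathbf 1_{\{i\}}-\frac1n\mathbf 1_{[n]}$, $\rho_l=(2K+3)A_l$ and $\pi_l(v)=\phi(\|v\|/(2\rho_l))\,v$. Set

$$f_i=F-h_i,\qquad h_i(z)=\sum_{l=0}^K\sum_kA_l\,\varphi_{l,k}(s)\,\langle\xi_i,\pi_l(y_{l,k})\rangle.\tag{3.4}$$

Since $\sum_i\xi_i=0$, the components average to $F$. The starting point is $z_0=(0,0,\beta(0),0)$.

The slope in $s$ is uphill near $j$ until keys there are turned on. The last term of (3.3) can start turning key $j$ only if $s$ is close to $j$ and $\|u\|<1$. The vector $y$ records an average of past estimation errors, and $w$ records the positions at which those estimates were made. Each key therefore demands an accurate average of estimators made near its position. The cutoffs in $Q$ and $\pi_l$ ensure global smoothness and are never active along a $(K,1)$-run.

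## 4 Main Theory

### 4.1 The Lower Bound

We begin with the two properties of the instance that we need. The first is the key lemma.

**Lemma 4.1.** Suppose $J\ge4r$. Every $(K,1)$-run on (3.4) from $z_0$ whose output satisfies $\|\nabla F(z_T)\|\le10^{-3}$ has cost at least $J\kappa RP/13824$.

**Lemma 4.2.** There is a universal constant $C_1\ge2$ such that the instance belongs to $\mathcal F(n,C_1\kappa,C_1,C_1R,7J)$. Moreover, $\nabla^2F$ is $C_1$-Lipschitz and each $\nabla f_i$ is $C_1(K+1)\kappa^2$-Lipschitz.

Rescaling gives the main result.

**Theorem 4.3.** There are universal constants $c,C>0$ with the following property. Let $K\ge0$ be an integer, and suppose $\Lambda_K\ge C$ and $\lambda\Delta/\epsilon^2\ge C$. Then there is a problem in $\mathcal F(n,L,\lambda,\sigma,\Delta)$ on which every $(K,2/\lambda)$-run with $\|\nabla F(x_T)\|\le2\epsilon$ has cost at least

$$c\Big(B+\frac{L\Delta}{\epsilon^2}\sqrt B\,\Lambda_K\Big).\tag{4.1}$$

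In this problem, $\nabla^2F$ is $(\lambda^2/\epsilon)$-Lipschitz and each $\nabla f_i$ is $(K+1)\kappa L$-Lipschitz.

By Markov's inequality, a randomized method in our class with $\mathbb E\|\nabla F(x_T)\|\le\epsilon$ pays at least (4.1) with probability at least $1/2$.

### 4.2 Optimality of SNVRG at Every Depth

The next theorem shows that (4.1) is attained.

**Theorem 4.4.** For every $K\ge0$, there are periods and batch sizes for which SNVRG with $\eta=1/(2\lambda)$ satisfies $\mathbb E\|\nabla F(x_{\rm out})\|^2\le\epsilon^2$ on $\mathcal F(n,L,\lambda,\sigma,\Delta)$, using at most

$$76B+608\,\frac{L\Delta}{\epsilon^2}\sqrt B\,\Lambda_K$$

stochastic gradient evaluations.

The hypothesis $\Lambda_K\ge C$ in Theorem 4.3 thus excludes only depths at which the rate $O(B+L\Delta\sqrt B/\epsilon^2)$ has already been reached. Taking $\lambda=L$ gives two consequences in the setting of [22].

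**Corollary 4.5.** Let $\lambda=L$, $L\Delta/\epsilon^2\ge C$ and $0\le K\le\log\log B-C$. With the best constant step size, periods and batch sizes, the worst-case gradient complexity of SNVRG of depth $K$ is

$$\Theta\Big(B+\frac{L\Delta}{\epsilon^2}B^{2^K/(2^{K+1}-1)}\Big).$$

No method whose executions are $(K,2/L)$-runs improves on this by more than a universal constant factor.

**Corollary 4.6.** Let $\lambda=L$, $L\Delta/\epsilon^2\ge\sqrt B\ge C$ and $M\ge1$. If a method whose executions are $(K,2/L)$-runs has worst-case complexity at most $ML\Delta\sqrt B/\epsilon^2$, then

$$K\ge\log\log B-\log\log(CM)-2.$$

Conversely, SNVRG with $K=\lceil\log\log B\rceil$ attains this complexity with $M=O(1)$.

Even a rate within polylogarithmic factors of the optimum therefore requires $(1-o(1))\log\log B$ levels.

**Remark 4.7 (Longer steps and momentum).** For a step cap $2\Gamma/L$ with $\Gamma\ge1$, apply Theorem 4.3 with $\lambda=L/\Gamma$. As long as its hypotheses hold, the lower bound of Corollary 4.5 loses only a factor $\Gamma^{1/(2^{K+1}-1)}$. Constant momentum changes no exponent. For fixed $K$ and $\delta>0$, even $\Gamma=B^{1/2-\delta}$ leaves a polynomial gap to the optimal rate.

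**Remark 4.8 (Stronger smoothness).** For fixed $K$, Corollary 4.5 also holds when every component is $L$-smooth: apply Theorem 4.3 with both smoothness parameters equal to $L/(K+1)$. If $\nabla^2F$ must be $L_2$-Lipschitz, take $\lambda=\sqrt{L_2\epsilon}$. For fixed $K$, small $\epsilon$ and $n\ge\sigma^2/\epsilon^2$, this gives $\Omega(\epsilon^{-3-1/(2^{K+2}-2)})$. So a Lipschitz Hessian does not let any fixed depth reach $\epsilon^{-3}$. At $K=0$ the exponent is the $3.5$ that appears in the analysis of SGD in [10].

**Remark 4.9.** For $K=1$ and $B=n$, the second term of (4.1) is $n^{2/3}L^{2/3}\lambda^{1/3}\Delta/\epsilon^2$. The same expression is the rate of Natasha [1], which was proved for smooth components and $\nabla^2F\succeq-\lambda I$.

## 5 Conclusions and Future Work

We determined the gradient complexity of nested variance reduction as a function of its depth. Among the methods of Definition 2.3, suitably tuned SNVRG makes the best possible use of each unit of weight, and its doubly logarithmic depth is necessary. Two questions remain open. One is whether the same hierarchy holds for gradient dominated functions, the second class studied in [22]. The other is whether it persists in fixed dimension, since the dimension of our instance exceeds $n$.

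## A Proof of the Main Theoretical Results

### A.1 Proof of Theorem 4.3

Set

$$H=\frac{C_1}\lambda,\qquad\epsilon_1=2000\epsilon,\qquad R=\frac{\sqrt B}{2000C_1},\qquad P=\Big(\frac R\kappa\Big)^{1/(2^{K+1}-1)},\qquad J=\Big\lfloor\frac{\Delta}{7H\epsilon_1^2}\Big\rfloor.$$

Then $R^2\le n$ and $P\ge\Lambda_K/(2000C_1)$. For large enough $C$, the hypotheses give $P\ge128$ and $J\ge1$. It follows that

$$R^2+J\kappa RP\ge c\Big(B+\frac{L\Delta}{\epsilon^2}\sqrt B\Lambda_K\Big).\tag{A.1}$$

We first give an instance with the properties in Lemma 4.2 on which every $(K,1)$-run needs cost $c(R^2+J\kappa RP)$ to reach gradient norm $10^{-3}$.

*Case 1: $J\kappa RP>64R^2$.* Then $J>64m_0/P=4m_1\ge4r$, so Lemma 4.1 applies to (3.4).

*Case 2: $J\kappa RP\le64R^2$.* On $\mathbb R\times\mathbb R^n$, start from the origin and take

$$f_i(s,y)=\tfrac12(s-1)^2+\tfrac12\|y\|^2-R\langle\xi_i,y\rangle.$$

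This instance has all the properties in Lemma 4.2. Let $U$ be the set of indices that the run evaluates. By (2.1),

$$z_t-v_t=\Big(1,\ R\sum_{i,z'}c_t(i,z')\xi_i\Big).$$

These points and the origin satisfy the linear equation $\langle\mathbf 1_U,y\rangle=Rs(1-|U|/n)$, so the output does too. If its gradient norm is at most $10^{-3}$, then $s\ge1/2$ and $\|y\|\le1/4$. Hence either $|U|\ge n/2$, or Cauchy–Schwarz gives $\sqrt{|U|}/4\ge R/4$. Either way the cost is at least $R^2/2$, which suffices in this case.

Now rescale the chosen instance:

$$\tilde f_i(x)=H\epsilon_1^2\,f_i\big(x/(H\epsilon_1)\big),\qquad x_0=H\epsilon_1z_0.$$

This multiplies gradients by $\epsilon_1$, Hessians by $1/H$ and third derivatives by $1/(H^2\epsilon_1)$. The new problem therefore belongs to $\mathcal F(n,L,\lambda,\sigma,\Delta)$ and has the two additional smoothness properties.

Since $H\ge2/\lambda$, a $(K,2/\lambda)$-run is a $(K,H)$-run. Under $z=x/(H\epsilon_1)$ it becomes a $(K,1)$-run of the same cost, and the tolerance $2\epsilon$ becomes $10^{-3}$. The theorem follows from (A.1). ∎

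### A.2 Proof of Theorem 4.4

Write $\Lambda=\Lambda_K\ge1$. For $1\le l\le K+1$, let $\bar p_l=4^{-l}\Lambda^{2^{K+1}-2^l}$, and let $p_l$ be the smallest power of two that is at least $\max(1,\bar p_l)$. These periods are nonincreasing and $p_{K+1}=1$. Choose

$$B_0=n\wedge\lceil2\sigma^2/\epsilon^2\rceil,\qquad B_l=n\wedge\lceil2^l\kappa^2p_l^2\rceil\quad(1\le l\le K).$$

If $p_l=1$, the $l$-th correction in (3.1) is identically zero and we skip it. Run for $S$ steps, where $S$ is the smallest multiple of $p_1$ that is at least $8\lambda\Delta/\epsilon^2$.

*Accuracy.* The batches in (3.1) are drawn in the order $S_0,\dots,S_K$, each after the points at which it is used have been determined. Their errors are therefore orthogonal martingale differences. Sampling without replacement does not increase variance, so

$$\mathbb E\|v_t-\nabla F(x_t)\|^2\le\frac{\epsilon^2}2+\sum_{l=1}^K\frac{L^2\,\mathbb 1(B_l<n)}{B_l}\,\mathbb E\|x_t^{(l)}-x_t^{(l-1)}\|^2.$$

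Both points in the $l$-th term belong to the block of $p_l$ steps containing $t$. By Cauchy–Schwarz,

$$\sum_{t<S}\|x_t^{(l)}-x_t^{(l-1)}\|^2\le p_l^2\sum_{t<S}\|x_{t+1}-x_t\|^2.$$

The choice of $B_l$ now gives

$$\sum_{t<S}\mathbb E\|v_t-\nabla F(x_t)\|^2\le\frac{S\epsilon^2}2+\lambda^2\sum_{t<S}\mathbb E\|x_{t+1}-x_t\|^2.\tag{A.2}$$

Smoothness of $F$, the choice $\eta=1/(2\lambda)$ and the identity $2\langle g,v\rangle=\|g\|^2+\|v\|^2-\|g-v\|^2$ yield

$$F(x_{t+1})\le F(x_t)-\frac{\|\nabla F(x_t)\|^2}{4\lambda}-\frac\lambda2\|x_{t+1}-x_t\|^2+\frac{\|v_t-\nabla F(x_t)\|^2}{4\lambda}.$$

Summing and using (A.2), we obtain

$$\frac1S\sum_{t<S}\mathbb E\|\nabla F(x_t)\|^2\le\frac{4\lambda\Delta}S+\frac{\epsilon^2}2\le\epsilon^2.$$

*Cost.* Put $D=\kappa^2\Lambda^{2^{K+1}}=\kappa\sqrt B\Lambda$, so that $B=4D\bar p_1$. Since $B_0\le3B$, we have $B_0/p_1\le12D$. If $p_l>1$, then $p_l\le2\bar p_l$, and

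$$\frac{B_l}{p_{l+1}}\le\frac{8\cdot2^l\kappa^2\bar p_l^2}{\bar p_{l+1}}=32\cdot2^{-l}D.$$

A correction uses $2B_l$ gradients, so the total cost is at most $76DS$. Finally, $S\le8\lambda\Delta/\epsilon^2+p_1$ and $p_1\le4\bar p_1=B/D$. ∎

### A.3 Proofs of Corollaries 4.5 and 4.6

For $\lambda=L$ we have $\Lambda_K=B^{1/(2^{K+2}-2)}$, and hence $\sqrt B\Lambda_K=B^{2^K/(2^{K+1}-1)}$.

The hypotheses of Corollary 4.5 imply those of Theorem 4.3. The two theorems then give the corollary, except for SNVRG with $\eta>2/L$. In that case take every $f_i(x)=Lx^2/2$ and $x_0=\sqrt{2\Delta/L}$. All iterates satisfy $|x_t|\ge x_0$, so none is $\epsilon$-stationary.

Under the hypotheses of Corollary 4.6, either $\Lambda_K<C$, or Theorem 4.3 gives $c\Lambda_K\le2M$. In both cases $\log B\le2^{K+2}\log(CM)$, which is the claimed bound. For the converse, $K\ge\log\log B$ gives $\Lambda_K\le2$ in Theorem 4.4. ∎

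## B Proof of Key Lemma 4.1

Fix a $(K,1)$-run of cost $N$ on (3.4). Write $s(z)$ for the position of a point $z$, and $s_t=s(z_t)$. Define the error vectors

$$e_{t,l,k}=A_l\sum_{i,z'}c_t(i,z')\,\varphi_{l,k}(s(z'))\,\xi_i\in\mathbb R^n.$$

We use two technical lemmas, proved in Appendix C. The first describes a single step.

**Lemma B.1.** Every iterate lies in the convex set

$$\mathcal D=\{z:\ q\ge0,\ \|w\|\le2r+1,\ \|y_{l,k}\|\le(2K+2)A_l\text{ for all }l,k\}.$$

The $(w,y)$-part of $z_t-v_t$ equals $\big(\beta(s_t),(e_{t,l,k})_{l,k}\big)-g_t$, where $\|g_t\|\le1/8$.

The second says that no position can be skipped.

**Lemma B.2.** If $\|\nabla F(z_T)\|\le10^{-3}$, then for every $j\in[J]$ some iterate satisfies $|s-j|<1$ and $\|u\|<1$.

*Proof of Lemma 4.1.* Fix an integer $j$ with $2r\le j\le J$. For each $0\le l\le K+1$, choose $k_l$ with $|k_lm_l/2-j|\le m_l/4$. Let $I_l$ be the open interval with center $k_lm_l/2$ and radius $m_l$. Abbreviate $\varphi_l=\varphi_{l,k_l}$ and $e_{t,l}=e_{t,l,k_l}$.

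The function $\varphi_l$ vanishes outside $I_l$ and equals $1$ within distance $m_l/4$ of $j$. Every point of $I_l$ is within $5m_l/4$ of $j$. Since $m_l\ge8m_{l+1}$,

$$I_0\supset I_1\supset\dots\supset I_{K+1},\qquad\varphi_l=1\text{ on }I_{l+1}.\tag{B.1}$$

For $0\le l\le K$, let $U_l=U_l(j)$ be the set of indices $i$ such that some pair $(i,z')$ with $s(z')\in I_{l+1}$ is evaluated at any time during the run.

**Step 1: an inequality for one estimator.** We have

$$\frac{\langle\mathbf 1_{U_l},e_{t,l}\rangle}{A_l}=\sum_{i,z'}c_t(i,z')\,\varphi_l(s(z'))\,\mathbb 1(i\in U_l)-\frac{|U_l|}n\varphi_l(s_t),$$

where the last term comes from (2.1). We split the sum according to $s(z')$.

- On $I_{l+1}$, we have $\varphi_l=1$ and every evaluated index belongs to $U_l$. By (2.1), these terms sum to $\mathbb 1(s_t\in I_{l+1})$.
- On $I_l\setminus I_{l+1}$, each term is at least $-c_t(i,z')_-$.
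- Outside $I_l$, the terms vanish.

The sets $I_l\setminus I_{l+1}$ are disjoint. When we sum over $l$, each negative coefficient is therefore charged at most once. This gives

$$\sum_{l=0}^K\frac{\langle\mathbf 1_{U_l},e_{t,l}\rangle}{A_l}\ge(K+1)\,\mathbb 1(s_t\in I_{K+1})-K-\sum_{l=0}^K\frac{|U_l|}n.\tag{B.2}$$

**Step 2: most of the averaged estimators are near $j$.** Let $z=(s,q,w,y)$ be the iterate that Lemma B.2 provides for $j$. By Definition 2.3,

$$z=\Big(1-\sum_t\omega_t\Big)z_0+\sum_t\omega_t(z_t-v_t),\qquad\omega_t\ge0,\quad\sum_t\omega_t\le1.$$

Let $\theta=\sum_t\omega_t\mathbb 1(s_t\in I_{K+1})$ and $k=k_{K+1}$. Since $|s-j|<1\le r/4$, we have $\beta_k(s)=r$. Together with $\|u\|<1$, this gives $w_k>r-1$.

On the other hand, $j\ge2r$ implies $\beta_k(0)=0$. Lemma B.1 then gives $w_k\le r\theta+1/8$. Thus $\theta\ge1-2/r$, and

$$(K+1)\theta-K\ge1-\frac{2(K+1)}{16^{K+1}}\ge\frac12.\tag{B.3}$$

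**Step 3: many indices are evaluated near $j$.** Since $\|y\|<1$, Lemma B.1 gives $\|\sum_t\omega_te_{t,l}\|\le2$ for every $l$. Multiply (B.2) by $\omega_t$ and sum over $t$. By Cauchy–Schwarz and (B.3),

$$\sum_{l=0}^K\frac{2\sqrt{|U_l|}}{A_l}\ge\frac12-\sum_{l=0}^K\frac{|U_l|}n.$$

Because $A_l\le\sqrt n$, we have $|U_l|/n\le\sqrt{|U_l|/n}\le\sqrt{|U_l|}/A_l$. Therefore

$$\sum_{l=0}^K\frac{\sqrt{|U_l(j)|}}{A_l}\ge\frac16.\tag{B.4}$$

**Step 4: averaging over $j$.** An evaluated pair $(i,z')$ contributes to $U_l(j)$ only if $|s(z')-j|\le5m_{l+1}/4$. This holds for at most $3m_{l+1}$ integers $j$. There are at least $J/2$ integers in $[2r,J]$, so the average of $|U_l(j)|$ over them is at most $6m_{l+1}N/J$.

The choice of scales gives

$$\frac{\sqrt{m_{l+1}}}{A_l}=\frac{4^{l+1}P^{2^K-2^l}}{\kappa\,8^lP^{2^{K+1}-2^l}}=\frac{4\cdot2^{-l}}{\kappa P^{2^K}}.$$

Averaging (B.4) and applying Jensen's inequality, we get

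$$\frac16\le\sqrt{\frac{6N}J}\cdot\frac8{\kappa P^{2^K}}.$$

Hence $N\ge J\kappa^2P^{2^{K+1}}/13824=J\kappa RP/13824$. ∎

## C Proof of Technical Lemmas

### C.1 Proof of Lemma B.1

On $\mathcal D$ we have $\|w-\beta(s)\|\le4r+1<6r$ and $\|y_{l,k}\|<\rho_l$. The cutoffs in $Q$ and $\pi_l$ are therefore inactive, and

$$\nabla_{(w,y)}F=u+g,\qquad\nabla_{y_{l,k}}h_i=A_l\varphi_{l,k}(s)\xi_i.\tag{C.1}$$

Here $g$ is the $(w,y)$-gradient of the last term of (3.3), so $\|g\|\le3\cdot2\cdot2/100<1/8$. We also have

$$-\partial_{q_j}F=2\psi'(q_j)\int_0^s\phi(s'-j)\,ds'+\frac{\phi(\|u\|)\,\phi(s-j)}{100}\big[\psi'(q_j)\,b+a\operatorname{sech}^2q_j\big].\tag{C.2}$$

When $q\ge0$, every term on the right is nonnegative. Note that the integral vanishes for $s\le0$.

The point $z_0$ lies in $\mathcal D$. Suppose that $z_0,\dots,z_t$ do. By (2.1),

$$v_t=\nabla F(z_t)-\sum_{i,z'}c_t(i,z')\nabla h_i(z').$$

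The functions $h_i$ do not depend on $q$ or $w$. Hence (C.1) gives the stated formula for the $(w,y)$-part of $z_t-v_t$. Its $q$-part is $q(z_t)-\nabla_qF(z_t)$, which is nonnegative by (C.2).

Finally, $\|\beta\|\le2r$, $\|e_{t,l,k}\|\le(2K+1)A_l$ and $A_l\ge1$. Thus $z_t-v_t\in\mathcal D$. The same holds at all earlier times, so convexity gives $z_{t+1}\in\mathcal D$. ∎

### C.2 Proof of Lemma B.2

We first show that $\|\nabla F(z)\|>10^{-3}$ whenever $z\in\mathcal D$ and $q_J=0$. Suppose not. By (C.1), $\|u\|\le10^{-3}+1/8<1/2$. So $\phi(\|u\|)=1$ in a neighborhood of $z$, which gives $g=0$ and $\|u\|\le10^{-3}$. Consequently

$$\partial_sF=1-2a-\langle w-\beta(s),\beta'(s)\rangle-\frac{\partial_s(ab)}{100}.$$

It follows that $|1-2a|\le0.001+0.006+0.24<1/2$, that is, $1/4<a<3/4$.

The upper bound on $a$ forces $s>1/2$. The lower bound and $q_J=0$ force $s<J$. An integer $j$ nearest to $s$ therefore lies in $[J]$ and has $\phi(s-j)=1$. Since $\psi(q_j)\le a<1$, we have $0\le q_j<1$. By (C.2),

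$$-\partial_{q_j}F\ge\frac{\operatorname{sech}^21}{400}>10^{-3},$$

a contradiction. Hence the output has $q_J>0$.

Let $t_j$ be the first time $t$ at which the $j$-th key of $z_t-v_t$ is positive, with $t_j=\infty$ if there is none. By condition 2 of Definition 2.3, an iterate $z_t$ can have $q_j>0$ only if $t_j<t$. In particular, $t_J<\infty$.

Suppose $t_j<\infty$. At $z_{t_j}$ we have $q_j=0$ and $\partial_{q_j}F\ne0$. Since $\psi'(0)=0$, (C.2) shows that this iterate satisfies

$$\|u\|<1,\qquad|s-j|<1,\qquad a>0.$$

If $j\ge2$, the last two conditions force $q_{j'}>0$ for some $j'\in\{j-1,j+1\}\cap[J]$. Thus a neighbor $j'$ has $t_{j'}<t_j$.

It remains to show that every $t_j$ is finite. If $t_{j_0}=\infty$, then $j_0<J$. Choose $j>j_0$ with the smallest $t_j$, which is finite. Some neighbor of $j$ has a smaller time. That neighbor is either $j_0$ or an index larger than $j_0$, and both are impossible. ∎

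### C.3 Proof of Lemma 4.2

*Initial gap.* We have $F(z_0)=0$. The expression $s-2\int_0^sa\,ds'$ equals $-s$ for $s\le0$ and is at least $-2(1+2J)$ for $s\ge0$. The remaining terms of (3.3) sum to at least $-0.04$. Hence $\inf F\ge-7J$.

*Derivatives of $F$.* We check that the second and third derivatives of each term are bounded by a universal constant. For $\frac12\|y\|^2$ this is clear.

In the integral term, the derivatives in $q$ alone are diagonal tensors with bounded entries. Derivatives involving $s$ are bounded and involve at most two keys.

By scaling, the following bounds hold for $1\le p\le3$, independently of the dimension:

$$\|D^pQ\|\le Cr^{2-p},\qquad\|\beta^{(p)}\|\le Cr^{1-p}.$$

The chain rule then bounds the second and third derivatives of $Q(w-\beta(s))$. The last term of (3.3) is a product of three functions whose derivatives of orders $0$ to $3$ are bounded.

*Derivatives of $h_i$.* Scaling also gives $\|\pi_l\|\le2\rho_l$, $\|D\pi_l\|\le C$ and $\|D^2\pi_l\|\le C/\rho_l$. Consider one summand of (3.4), and let $X_i=|\langle\xi_i,\pi_l(y_{l,k})\rangle|$. Since $\|\xi_i\|\le1$ and $\mathbb E_i\langle\xi_i,v\rangle^2\le\|v\|^2/n$, the last inequality in (3.2) gives

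$$X_i\le2(2K+3)A_l,\qquad(\mathbb E_iX_i^2)^{1/2}\le\frac{2\rho_l}{\sqrt n}\le\frac{2A_l}\kappa.\tag{C.3}$$

The gradient and the Hessian of this summand have norms at most

$$C\Big(A_l+\frac{A_l}{m_l}X_i\Big)\qquad\text{and}\qquad C\Big(\frac{A_l}{\rho_l}+\frac{A_l}{m_l}+\frac{A_l}{m_l^2}X_i\Big),$$

respectively. At most four summands per scale are active, and $A_l/m_l=\kappa2^{-l}$. Minkowski's inequality and (C.3) therefore give

$$(\mathbb E_i\|\nabla h_i\|^2)^{1/2}\le C\sum_{l=0}^KA_l\le CR,$$

$$(\mathbb E_i\|\nabla^2h_i\|^2)^{1/2}\le C\sum_{l=0}^K\Big(\frac1{2K+3}+\kappa2^{-l}+\kappa4^{-l}\Big)\le C\kappa.$$

The first inequality is the variance bound. Integrating the second along segments, together with the bound on $\nabla^2F$, gives averaged smoothness. Using the pointwise bound in (C.3) instead gives $\|\nabla^2h_i\|\le C(K+1)\kappa^2$ for every $i$. ∎
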